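# The Optimal Accuracy of the Skew-Symmetric Method for Normal Matrices with Few Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Mataigne and Gallivan obtains the real Schur decomposition of a real normal matrix $A$ from that of its skew-symmetric part. A backward error $\epsilon$ in the latter can be strongly amplified. We determine, up to constants, how far $q$ further matrix-vector products with $A$ can reduce this amplification when all other operations are exact. To each spectrum and each $t\ge1$ we attach an integer $w_t$, defined by the slopes between eigenvalues. For all sufficiently small $\epsilon$, if $w_t\geq1$, no adaptive randomized algorithm with at most $w_t/64$ products guarantees a residual $t\epsilon/9$ with probability $2/3$. In contrast, $16w_t+12$ products give a residual $6t\epsilon$ with that probability. The algorithm needs to know the spectrum only if imaginary parts are repeated. For Haar-distributed matrices in $\mathrm{SO}(n)$, with $n$ even and $C\log n\le q\le cn$, the optimal amplification as $\epsilon\to0$ is of order $n/q$ for worst-case errors and $\sqrt{n/q}$ for Gaussian errors. For these matrices, the cost can be lowered from $\frac{14}{3}n^3$ to $\frac{11}{3}n^3$ flops with an amplification that grows arbitrarily slowly in $n$, but a bounded amplification requires a number of products proportional to $n$.

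**Key words.** Normal matrices, real Schur decomposition, skew-symmetric part, matrix-vector complexity, lower bounds.

**AMS subject classifications.** 65F15, 15B10, 68Q17.

## 1. Introduction

The symmetric and skew-symmetric parts of a real normal matrix commute, and several fast eigensolvers rest on this fact. The do-one-then-do-the-other method diagonalizes two commuting matrices in turn [16]. In complex arithmetic, one may instead diagonalize a random combination of them [8].

Mataigne and Gallivan [12] remain in real arithmetic by starting from the skew-symmetric part. Its real Schur decomposition (RSD) costs $\sim\frac{11}{3}n^3$ flops in their count. Another $n/2$ products with $A$, or $n^3$ flops, give the real parts of the eigenvalues. For distinct nonzero imaginary parts, they show that the error of the first stage is amplified by at most $1+\kappa$, where $\kappa$ is the largest ratio of a difference of real parts to a difference of imaginary parts [12, Thm. 4.4]. When this is too large, they decompose whole clusters again. Later work develops a Jacobi-like variant [11] and an approach through the polar decomposition [10].

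This leaves a quantitative question. Once the skew-symmetric part has been decomposed, how much more must be learned about $A$ to reach a given accuracy? We know of no earlier lower bound for this question, and of no algorithm that adapts its number of products to it optimally.

The closest results concern the approximation of a matrix on a fixed sparsity pattern from matrix-vector products [1]. Musco and Ramesh [14] characterize that problem by the degeneracy of the pattern, up to a logarithmic factor. Their lower bound does not apply here, because $A$ lies in an orthogonal similarity class and a noisy copy of its skew-symmetric part is known. Our algorithm uses three classical tools: coloring for sparse Hessians [6], probing with random signs [3], and a Newton step for eigenvectors, as in [15].

**Contributions.** We introduce the *width* $w_t$ of a spectrum, which vanishes exactly when $t\ge\kappa$. For every spectrum and sufficiently small errors, it is the number of products needed for an amplification of order $t$, up to absolute constants in both quantities (Theorems 3.2 and 4.3). The lower bound holds even if the algorithm knows the spectrum. The upper bound needs this knowledge only for repeated imaginary parts, and it extends to errors of any size at the price of logarithmic factors (Theorem 4.4). For Haar-distributed matrices of even order and small errors, we obtain the trade-off under both worst-case and Gaussian errors (Theorem 5.2). As in [12, Thm. 4.4], the only error considered is that of the skew-symmetric stage. The lower bounds count products and not flops.

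**Overview.** Section 2 defines the width and the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats Haar-distributed matrices.

**Notation.** We write $\mathrm{sym}(A)=\frac12(A+A^\top)$ and $\Omega=\mathrm{skew}(A)=\frac12(A-A^\top)$. The norm $\|\cdot\|$ is the Frobenius norm. The matrix $I_{a\times b}$ has ones on its main diagonal and zeros elsewhere, and $J_2=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. As in [12], $\mathrm{ig}(T)$ is the group of orthogonal matrices commuting with $T$.

## 2. Preliminaries

### 2.1. Slopes and widths

A real normal matrix has an RSD $A=QSQ^\top$ with $Q\in\mathrm O(n)$ and $S=\mathrm{diag}(S_1,\dots,S_N)$. Either $S_j=x_jI_2+y_jJ_2$ with $y_j>0$, or $S_j=[x_j]$ and we set $y_j=0$. We denote the size of $S_j$ by $d_j$ and assume $y_1\ge\dots\ge y_N$. Double subscripts on $n\times n$ matrices refer to this block partition. The *slopes* are
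$$s_{ij}=\frac{|x_i-x_j|}{|y_i-y_j|}\in[0,\infty],\qquad \text{with } 0/0=0,$$
and $\kappa$ is the largest of them.

**Definition 2.1.** For $t>0$, the *width* $w_t$ of the points $(x_j,y_j)$ is the largest $k\ge0$ for which there are index sets $\mathcal I,\mathcal J$, each of size $k$, with
$$x_i-x_j>t|y_i-y_j|\qquad\text{for all } i\in\mathcal I,\ j\in\mathcal J.$$

The width can be small even when all imaginary parts are clustered. For example, if $x_1=1$, all other $x_j$ vanish, $N\geq2$, and all $y_j$ lie in $(0,1/t)$, then $w_t=1$.

### 2.2. The model

A backward stable skew-symmetric solver returns, in effect, the exact RSD of a skew-symmetric matrix $\widehat\Omega$ with $\|\widehat\Omega-\Omega\|\le\epsilon$. We call such a matrix *admissible*.

**Definition 2.2.** A *$q$-product algorithm* receives $\widehat\Omega$ and requests at most $q$ products $Av$ or $A^\top v$. It may be adaptive and randomized, with random choices independent of $(A,\widehat\Omega)$. All its other operations are exact and unrestricted. It returns $\widetilde Q\in\mathrm O(n)$ and a real Schur form $\widetilde S$. Its *residual* is
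$$\|A\widetilde Q-\widetilde Q\widetilde S\|=\|A-\widetilde Q\widetilde S\widetilde Q^\top\|.$$

In expansions in a small parameter, the constants in $O(\cdot)$ and the meaning of "sufficiently small" may depend on $S$ and $t$. They never depend on $Q$, $\widehat\Omega$ or the algorithm under consideration.

### 2.3. Two perturbation lemmas

**Lemma 2.3.** *Let $K$ be skew-symmetric and $\Delta=SK-KS$. Then $\Delta_{ii}=0$, and for $i\ne j$,*
$$\mathrm{sym}(\Delta)_{ij}=(x_i-x_j)K_{ij},\qquad \|\mathrm{skew}(\Delta)_{ij}\|\ge|y_i-y_j|\,\|K_{ij}\|,$$
*with equality if $K_{ij}$ is a multiple of $I_{d_i\times d_j}$. Moreover $\|\Delta_{ij}\|=\|\Delta_{ji}\|$, and if $s_{ij}<\infty$, then*
$$\|\Delta_{ij}\|^2\le(1+s_{ij}^2)\|\mathrm{skew}(\Delta)_{ij}\|^2.$$

*Proof.* The block $K_{ii}$ is zero or a multiple of $J_2$, so it commutes with $S_i$. The symmetric and skew-symmetric parts of $\Delta$ are the commutators of $\mathrm{sym}(S)$ and $\mathrm{skew}(S)$ with $K$. This gives the first formula, and
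$$\mathrm{skew}(\Delta)_{ij}=\mathrm{skew}(S_i)K_{ij}-K_{ij}\,\mathrm{skew}(S_j).$$
The two terms have norms $y_i\|K_{ij}\|$ and $y_j\|K_{ij}\|$, which gives the inequality. The equality case is immediate. Both terms are orthogonal to $K_{ij}$. Hence $\Delta_{ij}$ and $\Delta_{ji}^\top$ are the sum and the difference of the two mutually orthogonal matrices $\mathrm{sym}(\Delta)_{ij}$ and $\mathrm{skew}(\Delta)_{ij}$. The remaining claims follow. ∎

**Lemma 2.4.** *For every real normal matrix $T$ there is $C_T$ such that every $X\in\mathrm O(n)$ lies within $C_T\|TX-XT\|$ of $\mathrm{ig}(T)$.*

*Proof.* Let $X_0$ be the orthogonal projection of $X$ onto the space of matrices commuting with $T$. Then $\|X-X_0\|\le C\|TX-XT\|$ for some $C$ depending on $T$. If $\|X-X_0\|\ge1$, the claim holds because $\mathrm O(n)$ is bounded. Otherwise $X_0$ is invertible. Since $T^\top$ is a polynomial in $T$, the matrix $X_0^\top$ also commutes with $T$. So does the polar factor $R$ of $X_0$, and $\|R-X_0\|\le\|X-X_0\|$. ∎

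## 3. A lower bound for every spectrum

### 3.1. A hard family of normal matrices

We hide Haar-distributed matrices inside a small rotation of the Schur vectors. The rotation barely moves the skew-symmetric part, and a product with $A$ reveals little of the hidden matrices. Conditioning an invariant ensemble on adaptive products is a known technique; see [5] for Wishart matrices.

**Proposition 3.1.** *Let $\mathcal I_1,\mathcal J_1,\dots,\mathcal I_L,\mathcal J_L$ be disjoint sets of $m\geq1$ indices each. Assume that the block size is constant on $\bigcup\mathcal I_\ell$ and constant on $\bigcup\mathcal J_\ell$. Assume also that there are $a_i>0$ such that*
$$a_i\le|x_i-x_j|\le2a_i,\qquad t|y_i-y_j|\le|x_i-x_j|\qquad\text{for }(i,j)\in\mathcal I_\ell\times\mathcal J_\ell.\tag{3.1}$$
*For every sufficiently small $\beta>0$, there is a random $Z\in\mathrm O(n)$ such that $A=Z^\top SZ$ has the following properties.*

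1. *Always, $\|\mathrm{skew}(A-S)\|\le3\beta/t$.*
2. *If an algorithm learns about $Z$ only through $q\le m/16$ products with $A$ or $A^\top$, then its output $\widetilde A$ satisfies*
$$\mathbb P\big(\|\widetilde A-A\|\le\beta/3\big)\le\min\{1/2,\ e^{-Lm^2/96}\}.$$

*Proof.* **Construction.** Let $d$ be the smaller of the two block sizes, and put $\eta=\beta/\sqrt{2dLm}$. Let $W=\mathrm{diag}(W_1,\dots,W_L)$, where the $W_\ell\in\mathrm O(m)$ are independent and Haar-distributed. Index the rows of $W_\ell$ by $\mathcal I_\ell$ and its columns by $\mathcal J_\ell$, and let $\Phi_\ell=\mathrm{diag}(\eta/a_i)_{i\in\mathcal I_\ell}$. For each $\nu\le d$, let $Z$ act on the $\nu$th coordinates of the blocks in $\mathcal I_\ell$ and $\mathcal J_\ell$ by
$$\begin{bmatrix}I&0\\0&W_\ell^\top\end{bmatrix}\begin{bmatrix}\cos\Phi_\ell&\sin\Phi_\ell\\-\sin\Phi_\ell&\cos\Phi_\ell\end{bmatrix}\begin{bmatrix}I&0\\0&W_\ell\end{bmatrix}.\tag{3.2}$$
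All other coordinates are fixed. Then $Z=e^K$, where the only nonzero blocks of $K$ are
$$K_{ij}=-K_{ji}^\top=\frac{\eta}{a_i}W_{ij}I_{d_i\times d_j},\qquad(i,j)\in\mathcal I_\ell\times\mathcal J_\ell.$$
Thus $A=S+SK-KS+O(\beta^2)$. By Lemma 2.3 and (3.1),
$$\|\mathrm{skew}(SK-KS)\|^2\le2d\,(2\eta/t)^2\,\|W\|^2=4\beta^2/t^2.$$
This proves the first property.

**Reduction to estimating $W$.** For an $n\times n$ matrix $X$, define a matrix $B(X)$ with the block pattern of $W$ by
$$B(X)_{ij}=\frac{a_i}{\eta d(x_i-x_j)}\big\langle\mathrm{sym}(X)_{ij},I_{d_i\times d_j}\big\rangle .$$
This map is linear, and (3.1) gives $\|B(X)\|\le\|X\|/(\eta\sqrt{2d})$. Lemma 2.3 gives $B(A)=W+O(\beta)$. Therefore $\|\widetilde A-A\|\le\beta/3$ implies
$$\|B(\widetilde A)-W\|\le\tfrac13\sqrt{Lm}+O(\beta)<\sqrt{Lm/8}.\tag{3.3}$$

**What the products reveal.** By (3.2), a product with $A$ or $A^\top$ can be evaluated exactly with at most eight products with each $W_\ell$ or its transpose. We reveal all of these, and we condition on the random choices of the algorithm.

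Suppose that $W_\ell$ is known on a subspace and is conditionally a uniform isometry from the orthogonal complement of that subspace to the orthogonal complement of its image. A further product with $W_\ell$ or $W_\ell^\top$ enlarges the known subspace by at most one dimension. By invariance of the Haar measure, the same description then holds again, independently for different $\ell$.

Since $8q\le m/2$, we may reveal more products until each known subspace has dimension $\lfloor m/2\rfloor$. With $m'=\lceil m/2\rceil$, we then have
$$W_\ell=W_\ell^0+U_\ell W'_\ell V_\ell^\top .$$
Here $W_\ell^0,U_\ell,V_\ell$ are known, $U_\ell$ and $V_\ell$ have $m'$ orthonormal columns, and the $W'_\ell\in\mathrm O(m')$ are independent and Haar-distributed. Inequality (3.3) forces $W'=\mathrm{diag}(W'_\ell)$ into a known open ball of radius $\frac12\sqrt{Lm'}$.

**The measure of the ball.** The ball cannot contain both $W'$ and $-W'$, so its probability is at most $1/2$. If it contains a point $W''\in\mathrm O(m')^L$, then all its other points in this group satisfy $\langle W',W''\rangle\ge Lm'/2$. By invariance, its probability is at most $\mathbb P(\mathrm{tr}\,W'\ge Lm'/2)$.

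Write a standard Gaussian $m'\times m'$ matrix in polar form as $G=W'_1P$. The factors are independent, and $\mathbb EP=\gamma I$ for some $\gamma>0$. Since $\mathbb E\,\mathrm{tr}P^2=m'^2$ and $\mathbb E\,\mathrm{tr}P^4=m'^2(2m'+1)\le3m'^3$, Hölder's inequality gives $\gamma^2\ge m'/3$. By Jensen's inequality,
$$\mathbb Ee^{s\,\mathrm{tr}W'_1}\le\mathbb Ee^{(s/\gamma)\mathrm{tr}\,G}\le e^{3s^2/2}.$$
Markov's inequality with $s=m'/6$ bounds the probability by $e^{-Lm'^2/24}\le e^{-Lm^2/96}$. ∎

### 3.2. The lower bound

**Theorem 3.2.** *Let $S$ be any real Schur form, let $t\ge1$, and assume $w_t\ge1$. Let $\epsilon>0$ be sufficiently small and $q\le w_t/64$. For every $q$-product algorithm, even one that knows $S$, there are a matrix $A$ orthogonally similar to $S$ and an admissible $\widehat\Omega$ for which the residual exceeds $t\epsilon/9$ with probability at least $1/2$.*

*Proof.* Take $\mathcal I,\mathcal J$ from Definition 2.1. Pass to subsets of size $k=\lceil w_t/2\rceil$ on each of which the block size is constant. Choose $x_0$ strictly between the real parts in $\mathcal J$ and those in $\mathcal I$. With $a_l=|x_l-x_0|$, we have $|x_i-x_j|=a_i+a_j$ on $\mathcal I\times\mathcal J$.

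Let $m=\lceil k/2\rceil$. After exchanging the two sets if necessary, the $m$th largest $a_l$ in $\mathcal I$ is at least the $m$th largest in $\mathcal J$. Keep the $m$ largest in $\mathcal I$ and the $m$ smallest in $\mathcal J$. Since $2m\le k+1$, we now have $a_j\le a_i$ for all pairs. Hence (3.1) holds with $L=1$, and $m\ge w_t/4\ge16q$.

Apply Proposition 3.1 with $\beta=t\epsilon/3$. The single matrix $\widehat\Omega=\mathrm{skew}(S)$ is admissible for every realization of $A$. The failure probability is at least $1/2$ on average over $A$, hence for some $A$. ∎

With $q=0$ and $\kappa>1$, this shows that the factor $1+\kappa$ of [12] is optimal up to a constant for each spectrum, among all ways of using the perturbed skew-symmetric part alone.

## 4. A matching algorithm

### 4.1. Coloring the large slopes: a preparatory lemma

Given $N$ points and $\tau>0$, let $\Gamma$ be the graph that joins $i$ and $j$ when $|x_i-x_j|>\tau|y_i-y_j|$. Let $\mathcal N(i)$ consist of $i$ and its neighbors.

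The graph $\Gamma$ is a permutation graph. The first half of the next proof adapts the scanline argument for such graphs [4]. The second half is a form of the known linear bound on coloring numbers in terms of pathwidth [7]. We include both halves because we need the exact statement.

**Lemma 4.1.** *In $O(N^2)$ operations one can find a coloring $\chi$ with values in $\{1,\dots,6w_\tau+6\}$ that has the following property. If $j\in\mathcal N(i)$ and $\chi(j)\le\chi(i)$, then $j$ is the only element of $\mathcal N(i)$ with color $\chi(j)$.*

*Proof.* Put $u_j=\tau y_j+x_j$ and $v_j=\tau y_j-x_j$. Let $a_j$ and $b_j$ be the ranks of $j$ in the lexicographic orders of $(u_j,v_j,j)$ and $(v_j,u_j,j)$. Then
$$x_i-x_j>\tau|y_i-y_j|\iff a_i>a_j\ \text{ and }\ b_i<b_j .$$
Let $T_j$ be the interval of integers with endpoints $a_j$ and $b_j$. Adjacent indices have intersecting intervals.

For an integer $s$, the sets $\{i:b_i\le s<a_i\}$ and $\{j:a_j\le s<b_j\}$ have equal size and satisfy Definition 2.1. So at most $2w_\tau$ intervals contain both $s$ and $s+1$. At most two intervals have right endpoint $s$. Hence every integer lies in at most $2w_\tau+2$ intervals.

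We remove the intervals in layers. To form a layer, let $s_1$ be the smallest integer covered by the remaining intervals. Select an interval containing $s_1$ whose right endpoint $r_1$ is largest. Let $s_2$ be the smallest covered integer above $r_1$, and continue in the same way. The layer covers every covered integer, so there are at most $2w_\tau+2$ layers. After sorting, each takes $O(N)$ operations.

By maximality, the $\alpha$th selected interval starts after $s_{\alpha-1}$. Suppose that an interval present at this stage meets the selected intervals numbered $\alpha$ and $\alpha'\ge\alpha+3$. It then contains $s_{\alpha+1}$ and extends beyond $s_{\alpha+2}>r_{\alpha+1}$, which contradicts maximality.

Give the $\alpha$th interval of layer $\lambda$ the color $3\lambda-(\alpha\bmod3)$. We have shown that $T_i$ meets at most one interval of each color in its own layer and in all earlier layers. ∎

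Call $(i,j)$ *readable* if $j\in\mathcal N(i)$ and $\chi(j)\le\chi(i)$. Every pair $(i,i)$ is readable. Adjacent indices have different colors, so every edge is readable in exactly one direction.

### 4.2. The algorithm

The algorithm is stated for distinct $y_j$. There is then at most one real eigenvalue, so the block sizes are determined by $n$.

**Algorithm 4.1** (RSD by probing). *Input:* $\widehat\Omega$, a number $t\ge1$, and a routine for $v\mapsto Av$.

- **step 1:** Compute $\widehat\Omega=\widehat Q\widehat\Sigma\widehat Q^\top$. Here $\widehat\Sigma$ has $\lfloor n/2\rfloor$ diagonal blocks $\widehat\sigma_jJ_2$ with $\widehat\sigma_1\ge\widehat\sigma_2\ge\dots\ge0$, followed by a zero if $n$ is odd. Write $M=\widehat Q^\top A\widehat Q$, without forming it.
- **step 2:** Compute $Me$, where the $j$th block of $e$ is $I_{d_j\times1}$. Let $(\widehat x_j,\widehat y_j)$ be the $j$th block of $Me$, with $\widehat y_j=0$ if $d_j=1$. Let $\widehat S$ be the corresponding real Schur form.
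- **step 3:** Form and color the graph $\Gamma$ of the points $(\widehat x_j,\widehat y_j)$ with $\tau=1.2\,t$.
- **step 4:** Draw independent uniform signs $\xi_j$. For each color $\gamma$ in use, compute $Y_\gamma=MX_\gamma$, where the $j$th block row of $X_\gamma\in\mathbb R^{n\times2}$ is $\xi_jI_{d_j\times2}$ if $\chi(j)=\gamma$ and is zero otherwise. For each readable pair, set $\widetilde M_{ij}=\xi_j(Y_{\chi(j)})_i\,I_{2\times d_j}$.
- **step 5:** For each readable pair with $i\ne j$, solve $\widehat S_i\widetilde K_{ij}-\widetilde K_{ij}\widehat S_j=\widetilde M_{ij}$ and set $\widetilde K_{ji}=-\widetilde K_{ij}^\top$. All other blocks of $\widetilde K$ are zero.
- **step 6:** For each nonzero scalar entry $\widetilde k_{ab}$ with $a<b$, multiply $\widehat Q$ on the right by the plane rotation $\exp(-\widetilde k_{ab}(e_ae_b^\top-e_be_a^\top))$. Return the result $\widetilde Q$, and the blocks $\widetilde S_i$ obtained by projecting $\widetilde M_{ii}$ orthogonally onto $\mathrm{span}(I_2,J_2)$. If $d_i=1$, take $\widetilde S_i=\widetilde M_{ii}$.

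We first analyze steps 4 to 6, for an arbitrary spectrum.

**Proposition 4.2.** *Assume that, before step 4,*

- *(C1) $M=S+O(\epsilon)$ and $\widehat S=S+O(\epsilon)$;*
- *(C2) $\widehat Q^\top\widehat\Omega\widehat Q$ commutes with $\mathrm{skew}(S)$;*
- *(C3) $s_{ij}>t$ on the edges of $\Gamma$, and $s_{ij}\le\sqrt2\,t$ for all other pairs.*

*Let $F$ be the component of $\widehat Q^\top(\Omega-\widehat\Omega)\widehat Q$ orthogonal to the matrices that commute with $\mathrm{skew}(S)$. Then the residual $\rho$ satisfies*
$$\mathbb E\rho^2\le3\sum_{i\ne j,\ s_{ij}\le\sqrt2t}(1+s_{ij}^2)\|F_{ij}\|^2+O(\epsilon^3)\le9t^2\epsilon^2+O(\epsilon^3).\tag{4.1}$$

*Proof.* By (C1) and Lemma 2.4, $Q^\top\widehat Q=Re^K$ with $R\in\mathrm{ig}(S)$ and a skew-symmetric $K=O(\epsilon)$. Thus
$$M=S+\Delta+O(\epsilon^2),\qquad\Delta=SK-KS.$$
The matrix $\mathrm{skew}(\Delta)$ is a commutator with $\mathrm{skew}(S)$, so it is orthogonal to every matrix commuting with $\mathrm{skew}(S)$. Projecting $\mathrm{skew}(M)$ and using (C2) gives $\mathrm{skew}(\Delta)=F+O(\epsilon^2)$.

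Put $D^2=\sum_i\sum_{l\notin\mathcal N(i)}\|\Delta_{il}\|^2$. By Lemma 2.3 and (C3), $D^2$ is at most the sum in (4.1) plus $O(\epsilon^3)$. It remains to show that $\mathbb E\rho^2\le3D^2+O(\epsilon^3)$.

For a readable pair, step 4 gives
$$\widetilde M_{ij}=M_{ij}+\Xi_{ij}+O(\epsilon^2),\qquad\Xi_{ij}=\sum_{l\ne j,\ \chi(l)=\chi(j)}\xi_j\xi_l\,\Delta_{il}I_{d_l\times d_j}.$$
By Lemma 4.1, every $l$ in this sum lies outside $\mathcal N(i)$. For fixed $i$, different readable pairs use different colors. Independence of the signs therefore yields
$$\mathbb E\sum_{(i,j)\text{ readable}}\|\Xi_{ij}\|^2\le D^2 .\tag{4.2}$$

On an edge we have $x_i\ne x_j$. So the Sylvester equations in step 5 are uniquely solvable, and $\widetilde K=O(\epsilon)$. The product of the rotations is $I-\widetilde K+O(\epsilon^2)$. Hence
$$\widetilde Q^\top A\widetilde Q=S+\Delta'+O(\epsilon^2),\qquad\Delta'=S(K-\widetilde K)-(K-\widetilde K)S.$$
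For $l\notin\mathcal N(i)$, we have $\Delta'_{il}=\Delta_{il}$. For a readable edge, $\Delta'_{ij}=-\Xi_{ij}+O(\epsilon^2)$, and $\Delta'_{ji}$ has the same norm by Lemma 2.3. Finally, $\Delta'_{ii}=0$ and $\|\widetilde S_i-S_i\|\le\|\Xi_{ii}\|+O(\epsilon^2)$. Adding the blocks gives
$$\rho^2\le D^2+2\sum_{(i,j)\text{ readable}}\|\Xi_{ij}\|^2+O(\epsilon^3),$$
and (4.2) concludes the proof. The last bound in (4.1) uses $1+2t^2\le3t^2$ and $\|F\|\le\epsilon$. ∎

### 4.3. Distinct and repeated imaginary parts

**Theorem 4.3.** *Let $S$ be a real Schur form, let $t\ge1$, and let $\epsilon>0$ be sufficiently small. For every $A$ orthogonally similar to $S$ and every admissible $\widehat\Omega$, a residual of at most $6t\epsilon$ is reached with probability at least $2/3$ as follows.*

1. *If the $y_j$ are distinct, Algorithm 4.1 reaches it without knowing $S$ or $\epsilon$. It uses $q\le12w_t+13$ products and at most $10n^2q+O(n^2)$ flops after step 1.*
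2. *For arbitrary $S$, a variant that is given $S$ reaches it with at most $16w_t+12$ products.*

*Proof.* The Hoffman–Wielandt inequality gives $\|\widehat\Sigma-\mathrm{skew}(S)\|\le\epsilon$. Hence $\widehat Q^\top\Omega\widehat Q=\mathrm{skew}(S)+O(\epsilon)$, and Lemma 2.4 yields
$$Q^\top\widehat Q=R+O(\epsilon),\qquad R\in\mathrm{ig}(\mathrm{skew}(S)).\tag{4.3}$$
Also, $\widehat\Sigma$ commutes with $\mathrm{skew}(S)$ by its block form.

**Distinct imaginary parts.** The eigenvalues of $\mathrm{skew}(S)$ are simple, so $R$ and $S$ are polynomials in it. Thus $R$ is block diagonal and commutes with $S$. This gives $M=S+O(\epsilon)$ and, through step 2, $\widehat S=S+O(\epsilon)$. So (C1) and (C2) hold.

The computed slopes converge to the true ones as $\epsilon\to0$. Since $1<1.2<\sqrt2$, condition (C3) holds, and the computed points have $\tau$-width at most $w_t$. Step 2 uses one product, and step 4 uses at most $12w_t+12$. By (4.1), $\mathbb E\rho^2\le10t^2\epsilon^2$, so $\mathbb P(\rho>6t\epsilon)\le10/36$.

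Forming all the matrices $\widehat QX_\gamma$ takes $O(n^2)$ flops. The products with $A$ and $\widehat Q^\top$ take $4n^2q$. For each $i$ and each color there is at most one readable pair, so step 6 applies at most $nq$ rotations, at $6n$ flops each. The remaining work is $O(n^2)$.

**Repeated imaginary parts.** We replace step 2. Group the indices according to the value of $y_j$. The matrix $R$ commutes with $\mathrm{skew}(S)^2$, so it is block diagonal with respect to these groups. By (4.3),
$$M=\mathrm{skew}(S)+H+O(\epsilon),\qquad H=R^\top\mathrm{sym}(S)R=\mathrm{diag}(H_g).$$

Let $\mu_g$ be a median of the $x_j$ in group $g$. The indices with $x_j>\mu_g$, together with equally many other indices of the group, satisfy Definition 2.1. So there are at most $w_t$ of them, and the same holds below the median. Hence $H_g-\mu_gI$ has a known rank $r_g\le4w_t$.

Draw a standard Gaussian $G\in\mathbb R^{n\times4w_t}$ and compute $MG$. Let $G_g$ consist of the rows of group $g$ and the first $r_g$ columns, and put $P_g=(H_g-\mu_gI)G_g$. Almost surely, $G_g^\top P_g$ is invertible and
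$$H_g=\mu_gI+P_g(G_g^\top P_g)^{-1}P_g^\top .$$
The law of $G_g^\top P_g$ depends only on $S$. So, with probability at least $0.99$, the norm of $G$ and the norms of all these inverses are bounded by a constant depending on $S$. On this event, $MG$ gives each $P_g$ up to $O(\epsilon)$, and the formula gives a matrix $\widetilde H=H+O(\epsilon)$.

Choose $\widetilde R\in\mathrm{ig}(\mathrm{skew}(S))$ to minimize $\|\widetilde R\widetilde H\widetilde R^\top-\mathrm{sym}(S)\|$. The minimum is $O(\epsilon)$ because $R$ is a competitor. Replace $\widehat Q$ by $\widehat Q\widetilde R^\top$ and set $\widehat S=S$. Conditions (C1) to (C3) now hold, and steps 3 to 6 use at most $12w_t+12$ further products. The failure probability is at most $10/36+0.01<1/3$. ∎

### 4.4. Perturbations of arbitrary size

The threshold on $\epsilon$ in Theorem 4.3 depends on $n$ and on the eigenvalue gaps. Up to logarithmic factors, the upper bound holds without it.

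**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $t\ge1$, and let an integer $w\geq0$ be given. Some algorithm with at most $C(w+1)\log n$ products has a residual $\rho$ satisfying*
$$(\mathbb E\rho^2)^{1/2}\le Ct\epsilon\log n$$
*for every real normal $n\times n$ matrix $A$ with $w_t\le w$, every $\epsilon>0$, and every admissible $\widehat\Omega$.*

*Proof.* See Appendix A. The statement bounds only the number of products and not the remaining work. ∎

## 5. Application: Haar-distributed orthogonal matrices

Let $n=2p$, and let $A$ be Haar-distributed on $\mathrm{SO}(n)$. Then $(x_j,y_j)=(\cos\theta_j,\sin\theta_j)$ with $\theta_j\in(0,\pi)$, and the $y_j$ are almost surely distinct. As noted in [12],
$$s_{ij}=\left|\tan\frac{\theta_i+\theta_j}2\right|.$$

### 5.1. The width

The angles form a determinantal process whose kernel projects onto the span of $\cos k\theta$, $0\le k<p$ [13, Ch. 3]. Its intensity is
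$$\frac p\pi+\frac1\pi\sum_{k=1}^{p-1}\cos2k\theta\le\frac n\pi .$$
Its two-point intensity is therefore at most $(n/\pi)^2$. The number of angles in an arc is distributed as a sum of independent Bernoulli variables [9, Thm. 7].

**Lemma 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for $1\le t\le c_0n/\log n$. Cut $(0,\pi)$ into $2\lceil t\rceil$ equal arcs. With probability at least $1-1/n$, every arc contains between $n/(8\lceil t\rceil)$ and $n/(2\lceil t\rceil)$ angles. On this event,*
$$\frac n{16t}\le w_t\le\frac{4n}t .$$
*Moreover, $s_{ij}>t$ whenever $\theta_i$ and $\pi-\theta_j$ lie in the same arc.*

*Proof.* The partial sums of $\sum\sin(k\phi)/k$ are bounded by $2$. So the mean count of each arc differs from $n/(4\lceil t\rceil)$ by less than $1$. Chernoff's inequality and a union bound give the first claim.

We have $s_{ij}>t$ if and only if $|\theta_i+\theta_j-\pi|<2\arctan(1/t)$. The arcs have length $h=\pi/(2\lceil t\rceil)\le2\arctan(1/t)$, which proves the last claim. Taking the first and last arcs gives the lower bound on $w_t$.

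Conversely, all the angles of a set $\mathcal J$ in Definition 2.1 lie in an interval of length $4/t<5.1h$. Such an interval meets at most seven arcs. ∎

### 5.2. The optimal trade-off

Besides worst-case errors, we consider the *Gaussian model* $\widehat\Omega=\Omega+E$. Here $E$ is skew-symmetric and independent of $A$, with independent $\mathcal N(0,\epsilon^2/n^2)$ entries above the diagonal. Thus $\mathbb E\|E\|^2\le\epsilon^2$.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that the following holds for even $n$ and $C\log n\le q\le cn$. Run Algorithm 4.1 with $t=100n/q$.*

1. ***Worst-case errors.*** *With probability at least $1-2/n$, the spectrum is such that the following holds for all sufficiently small $\epsilon$. On every orthogonal matrix with this spectrum and every admissible $\widehat\Omega$, the algorithm uses at most $q$ products and has residual at most $C(n/q)\epsilon$ with probability at least $2/3$. Every $q$-product algorithm has residual above $c(n/q)\epsilon$ with probability at least $1/2$ on some such input.*
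2. ***Gaussian errors.*** *Let $\epsilon$ be sufficiently small in terms of $n$ and $q$, and take probabilities over $A$, $E$ and the algorithm. With probability at least $2/3$, the algorithm uses at most $q$ products and has residual at most $C\sqrt{n/q}\,\epsilon$. Every $q$-product algorithm has residual above $c\sqrt{n/q}\,\epsilon$ with probability at least $2/3$.*

*Proof.* The constants can be chosen so that $n$ and $q$ are large and Lemma 5.1 applies to all values of $t$ below.

**Worst-case errors.** For $t=100n/q$, the lemma gives $12w_t+13\le q$, and Theorem 4.3 applies. For $t=n/(1024q)$, it gives $w_t\ge64q$, and Theorem 3.2 applies.

In the rest of the proof, we take $\epsilon$ so small that the thresholds depending on $S$ are respected with probability at least $0.99$.

**Gaussian errors, upper bound.** Let $t=100n/q$. With probability at least $0.99$ we have $\|E\|\le10\epsilon$, and Proposition 4.2 applies with this error level. In (4.3), $R$ is block diagonal, as are all matrices commuting with $\mathrm{skew}(S)$. So for $i\ne j$,
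$$\|F_{ij}\|=\|(Q^\top EQ)_{ij}\|+O(\epsilon^2),\qquad\mathbb E\big[\|(Q^\top EQ)_{ij}\|^2\,\big|\,A\big]=4\epsilon^2/n^2 .$$
Use the bound on the two-point intensity, and substitute $u=\tan\frac{\theta+\phi}2$ in the inner integral. This gives
$$\mathbb E\sum_{i\ne j,\ s_{ij}\le\sqrt2t}(1+s_{ij}^2)\le\frac{n^2}{\pi^2}\cdot\pi\cdot\int_{-\sqrt2t}^{\sqrt2t}2\,du=\frac{4\sqrt2}\pi n^2t .$$
By (4.1), the expectation of $\rho^2$ restricted to the good events is at most $23t\epsilon^2$. Hence $\rho\le10\sqrt t\,\epsilon$, with at most $q$ products, except with probability $0.23+0.02+1/n<1/3$.

**Gaussian errors, lower bound.** Let $t=\lfloor n/(128q)\rfloor\ge2$, and condition on a spectrum satisfying Lemma 5.1. There are $L=\lfloor2t/3\rfloor\ge t/2$ arcs inside $(0,\pi/3)$. Take $m=\lceil n/(8t)\rceil\ge16q$ indices from each of them, and $m$ from each mirror image under $\theta\mapsto\pi-\theta$. Then (3.1) holds with $a_i=1$, and $Lm^2\ge n^2/(128t)$.

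Take $Z$ from Proposition 3.1 with $\beta=\sqrt t\,\epsilon/600$. Let $Q_0$ be independent and Haar-distributed on $\mathrm O(n)$. Then $A=Q_0Z^\top SZQ_0^\top$ has the correct conditional law. We reveal $S$ and $Q_0$ to the algorithm. By invariance of $E$, we may assume $Q_0=I$.

Let $\mathbb P$ be the true joint law of $Z$, $\widehat\Omega$ and the algorithm's random choices. Let $\mathbb P_0$ be the law in which $\widehat\Omega=\mathrm{skew}(S)+E$ instead. Let $\mathcal E$ be the event that the residual is at most $\beta/3$. Under $\mathbb P_0$, the input $\widehat\Omega$ is independent of $Z$. The two parts of Proposition 3.1 therefore give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{n^2}{4\epsilon^2}\cdot\frac{9\beta^2}{t^2}=\frac{n^2}{160000\,t},\qquad\log\frac1{\mathbb P_0(\mathcal E)}\ge\frac{n^2}{12288\,t}.$$
The data-processing inequality implies
$$\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2 .$$
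So $\mathbb P(\mathcal E)\le0.1$ for large $n$. The exceptional spectra add at most $0.01+1/n$. Finally, $\beta/3=\sqrt t\,\epsilon/1800$ and $t\ge n/(256q)$. ∎

### 5.3. Complexity

We count step 1 as $\sim\frac{11}3n^3$ flops, following [12, Sec. 6.1]. Let $\omega=\omega(n)$ tend to infinity arbitrarily slowly, and take $q=\lfloor n/\omega\rfloor$. By Theorems 4.3 and 5.2, Algorithm 4.1 then costs
$$\tfrac{11}3n^3+O(n^3/\omega)\quad\text{flops},$$
and its amplification as $\epsilon\to0$ is $O(\omega)$ for worst-case errors and $O(\sqrt\omega)$ for Gaussian errors.

For comparison, the fastest route of [12] costs $\sim\frac{14}3n^3$ flops. Its bound involves $\kappa$, which exceeds $c_0n/\log n$ with high probability by Lemma 5.1. Its correction step groups imaginary parts that are within $\|A\|/t=\sqrt n/t$ of each other, so for $t\le\sqrt n$ it treats the whole spectrum as one cluster.

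The factor $\omega$ cannot be replaced by a constant. By Theorem 5.2, every algorithm with $o(n)$ products has unbounded amplification, even for Haar-distributed inputs and Gaussian errors.

## 6. Conclusion

The largest slope $\kappa$ governs the skew-symmetric method only when the Schur vectors are computed without further products. Once products are allowed, the governing quantity is the width $w_t$. For each spectrum and sufficiently small errors, it determines the trade-off between products and accuracy up to absolute constants.

Two questions remain open. The first is whether the logarithmic factors in Theorem 4.4 can be removed. The second is the floating-point behavior of steps 2 to 6 of Algorithm 4.1, which we have neither analyzed nor tested.

## Appendix A. Proof of Theorem 4.4

Let $H=\mathrm{sym}(A)$, $B=(-\Omega^2)^{1/2}$ and $\widehat B=(-\widehat\Omega^2)^{1/2}$. We work in the basis $\widehat Q$, where $\widehat B$ is diagonal with decreasing entries. There are mutually orthogonal projectors $U_j$ of rank $d_j$ such that $H=\sum x_jU_j$ and $B=\sum y_jU_j$.

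For Hermitian $X,Y$ and a $\lambda$-Lipschitz function $f$, we have $\|f(X)-f(Y)\|\le\lambda\|X-Y\|$. Indeed, written between the two eigenbases, the entries of $f(X)-f(Y)$ are those of $X-Y$ multiplied by divided differences of $f$. In particular, $E=\widehat B-B$ has norm at most $\epsilon$.

**A Lipschitz curve through the spectrum.** Let $g(y)$ be the $(w_t+1)$st largest of the numbers $x_j-t|y_j-y|$. This function is $t$-Lipschitz. At most $w_t$ indices satisfy $x_j-g(y)>t|y_j-y|$.

At least $w_t+1$ indices satisfy $x_i-g(y)\ge t|y_i-y|$. By Definition 2.1, at most $w_t$ indices can then satisfy $g(y)-x_j>t|y_j-y|$. Put $h_j=x_j-g(y_j)$. We conclude that, for each $y$,
$$|h_j|\le2t|y_j-y|\qquad\text{for all but at most }2w\text{ indices }j.\tag{A.1}$$

**Off-diagonal blocks have small numerical rank.** Partition the coordinates into consecutive groups, with projectors $P_\ell$. Choose $c_0\ge c_1\ge\cdots$ so that the entries of $\widehat B$ in group $\ell$ lie in $[c_\ell,c_{\ell-1}]$.

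Fix $\ell$, and let $\delta_j$ be the distance from $y_j$ to $\{c_\ell,c_{\ell-1}\}$. By (A.1), we can write
$$H=g(B)+R_\ell+H_{\rm in}+H_{\rm out},\qquad\mathrm{rank}\,R_\ell\le8w.$$
Here $H_{\rm in}$ and $H_{\rm out}$ are sums of terms $h_jU_j$ with $|h_j|\le2t\delta_j$, for which $y_j$ lies respectively inside and outside $(c_\ell,c_{\ell-1})$.

Since $(\widehat B-y_jI)U_j=EU_j$, we have
$$\delta_j\|(I-P_\ell)U_j\|\le\|EU_j\|\ \text{ inside},\qquad\delta_j\|P_\ell U_j\|\le\|P_\ell EU_j\|\ \text{ outside}.$$
The open intervals are disjoint. Therefore the sums over $\ell$ of $\|(I-P_\ell)H_{\rm in}\|^2$ and of $\|H_{\rm out}P_\ell\|^2$ are each at most $4t^2\epsilon^2$. Moreover, $g(\widehat B)$ is diagonal and $\|g(B)-g(\widehat B)\|\le t\epsilon$. The triangle inequality gives
$$\sum_\ell\|(I-P_\ell)(H-R_\ell)P_\ell\|^2\le25t^2\epsilon^2.\tag{A.2}$$

**Hierarchical approximation.** Put $k=8w+1$. If $n\le4k$, read $A$ with $n$ products. Otherwise pad $H$ with zeros to order $2^{L+1}k<2n$.

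The class $\mathrm{HSS}(L,k)$ of hierarchically semiseparable matrices consists of the matrices $X^{(L+1)}$ given by
$$X^{(\ell+1)}=U^{(\ell)}X^{(\ell)}V^{(\ell)\top}+D^{(\ell)},\qquad\ell=1,\dots,L.$$
Here $X^{(1)}$ is arbitrary, and $U^{(\ell)},V^{(\ell)},D^{(\ell)}$ are block diagonal with $2^\ell$ blocks. The blocks of $U^{(\ell)}$ and $V^{(\ell)}$ are $2k\times k$ with orthonormal columns, and those of $D^{(\ell)}$ are $2k\times2k$.

We apply the standard greedy compression, starting from $H^{(L+1)}=H$. At level $\ell$, let $D$ be the block diagonal part of $H^{(\ell+1)}$. Let the blocks of $U=V$ hold the $k$ dominant left singular vectors of the block rows of $H^{(\ell+1)}-D$, and set $H^{(\ell)}=U^\top(H^{(\ell+1)}-D)U$.

These block rows are compressions of off-diagonal block rows of $H$, so their singular values are no larger. By (A.2) and symmetry, the squared error at this level is at most $50t^2\epsilon^2$. This error is orthogonal to all matrices $UXU^\top$, hence to the errors of later levels. So $H$ is within $\sqrt{50L}\,t\epsilon$ of $\mathrm{HSS}(L,k)$.

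We now use [2, Thm. 4.1]. For any matrix $X$ of order $2^{L+1}k$, it provides a randomized algorithm that uses $O(kL)$ products with $X$ and $X^\top$ and returns $\widetilde X$ with
$$\mathbb E\|X-\widetilde X\|^2\le O(L)\inf_{Y\in\mathrm{HSS}(L,k)}\|X-Y\|^2,$$
where the implied constants are absolute. A product with $H$ costs one product with $A$ and one with $A^\top$. After removing the padding, we obtain $\widetilde H$ with $\mathbb E\|H-\widetilde H\|^2\le CL^2t^2\epsilon^2$.

Return an RSD of a real normal matrix nearest to $\widetilde H+\widehat\Omega$, in the original basis. Since $A$ is normal, the residual is at most $2(\|H-\widetilde H\|+\epsilon)$. ∎

## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.

[2] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937.

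[3] C. Bekas, E. Kokiopoulou and Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.* 57, 2007.

[4] H. L. Bodlaender, T. Kloks and D. Kratsch. Treewidth and pathwidth of permutation graphs. *SIAM J. Discrete Math.* 8, 1995.

[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[6] T. F. Coleman and J. J. Moré. Estimation of sparse Hessian matrices and graph coloring problems. *Math. Programming* 28, 1984.

[7] V. Dujmović, R. Hickingbotham, J. Hodor, G. Joret, H. La, P. Micek, P. Morin, C. Rambaud and D. R. Wood. The grid-minor theorem revisited. *SODA*, 2024.

[8] H. He and D. Kressner. A simple, randomized algorithm for diagonalizing normal matrices. arXiv:2405.18399.

[9] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surv.* 3, 2006.

[10] D. Kressner and S. Mataigne. Halving the size of skew-symmetric eigenvalue problems via the polar decomposition. arXiv:2608.12153.

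[11] S. Mataigne and P.-A. Absil. A Jacobi-like algorithm for normal matrices by the skew-symmetric part. arXiv:2605.26317.

[12] S. Mataigne and K. A. Gallivan. The eigenvalue decomposition of normal matrices by the skew-symmetric part. arXiv:2410.12421.

[13] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[14] C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179.

[15] T. Ogita and K. Aishima. Iterative refinement for symmetric eigenvalue decomposition. *Japan J. Indust. Appl. Math.* 35, 2018.

[16] B. D. Sutton. Simultaneous diagonalization of nearly commuting Hermitian matrices: do-one-then-do-the-other. *IMA J. Numer. Anal.* 44, 2024.
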